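# A short proof of strong convergence for anchored alternating resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be maximal monotone operators in a real Hilbert space with a common zero. Boikanyo and Moroşanu [Nonlinear Anal. 74 (2011) 5147–5160] showed that two anchored versions of the method of alternating resolvents converge strongly to the common zero nearest to the anchor. We give one short, self-contained proof of both theorems. We assume only that the anchoring weights tend to zero and are not summable, that the resolvent parameters are bounded away from zero, and that each error sequence is either summable in norm or of smaller order than the weights. The proof rests on one observation: every ball centred at the nearest common zero is mapped into itself by all sufficiently late error-free cycles. No a priori bound on the iterates, asymptotic regularity or case distinction is needed.

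*MSC:* 47H05, 47J25, 47H09

*Keywords:* Alternating resolvents; Halpern iteration; Invariant ball; Maximal monotone operator; Strong convergence

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. A set-valued operator $A$ in $H$ is *monotone* if $\langle \xi-\xi',\eta-\eta'\rangle\ge0$ whenever $\eta\in A\xi$ and $\eta'\in A\xi'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. We take three textbook facts for granted (see [1]).

- If $A$ is maximal monotone and $\beta>0$, the resolvent $J^A_\beta=(I+\beta A)^{-1}$ is a nonexpansive map $H\to H$ that fixes every zero of $A$.
- If $C\subset H$ is nonempty, closed and convex, each $u\in H$ has a unique nearest point $q=P_Cu$ in $C$, and $\langle u-q,p-q\rangle\le0$ for all $p\in C$.
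- Bounded sequences in $H$ have weakly convergent subsequences.

Alternating projections onto two intersecting closed convex sets converge weakly, by a theorem of Bregman [2], but Hundal [3] showed that they may fail to converge in norm. The same obstacle therefore arises when the projections are replaced by resolvents of maximal monotone operators $A$ and $B$, as in [4]. To overcome it, Boikanyo and Moroşanu [5] added an anchor $u\in H$ in the manner of Halpern [6]. Their two algorithms are instances of

$$x_{2n+1}=J^A_{\beta_n}\big(\alpha_nu+(1-\alpha_n)x_{2n}+e_n\big),\qquad n\ge0,\tag{1}$$

$$x_{2n}=J^B_{\gamma_n}\big(\lambda_nu+(1-\lambda_n)x_{2n-1}+e'_n\big),\qquad n\ge1,\tag{2}$$

where $x_0\in H$, $\alpha_n,\lambda_n\in[0,1]$, $\beta_n,\gamma_n>0$, and $e_n,e_n'\in H$ are errors. The main result of that paper, [5, Theorem 2], concerns $\lambda_n=0$. Its companion, [5, Theorem 3], concerns $\lambda_n=\alpha_n$. Both assert that $(x_n)$ converges strongly to the point of

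$$F:=A^{-1}(0)\cap B^{-1}(0)$$

nearest to $u$, under the hypotheses of Corollary 1 below together with restrictions on the variation of the parameters. The proofs derive asymptotic regularity from the resolvent identity and then apply a lemma of Xu [7] on real sequences.

The same authors allowed independent weights $\alpha_n,\lambda_n$ in [8], and removed the remaining variation restrictions in [9]. The argument of [9] treats the error-free orbit first, distinguishes two cases, and uses a lemma of Maingé [10]; see Dinis and Pinto [11] for an account and a quantitative version. For general Halpern iterations, the case distinction can be packaged in a lemma on subsequences, as Saejung and Yotkaew [12] and He and Yang [13] did. Concise convergence proofs built on lemmas of this kind appear in [14, Theorem 2.3] and [15, Theorem 3.1].

All these arguments study the orbit. In this paper we study instead the map $T_n$ that performs one error-free cycle of (1) and (2). We show that each ball centred at $P_Fu$ is invariant under $T_n$ for all large $n$ (Lemma 2). Since $T_n$ also shrinks distances by the factor $(1-\alpha_n)(1-\lambda_n)$, the distance from the orbit to that ball satisfies a linear recursion, and convergence follows. Our contribution is this proof: in view of [9], we do not claim that the weaker assumptions on the parameters are new. Remark 2 compares the arguments and credits the borrowed ideas.

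## 2. Preliminary lemmas

The first lemma is standard, and we include its proof for completeness.

**Lemma 1.** *Let $A$ be maximal monotone. Then $A^{-1}(0)$ is closed and convex. If $w_n\in Ay_n$, $w_n\to0$ and $y_n\rightharpoonup p$, then $0\in Ap$.*

**Proof.** By maximal monotonicity, $0\in Ap$ if and only if $\langle\xi-p,\eta\rangle\ge0$ whenever $\eta\in A\xi$. This condition defines a closed convex set of points $p$. For the second assertion, let $n\to\infty$ in $\langle \xi-y_n,\eta-w_n\rangle\ge0$. □

From now on, $A$ and $B$ are maximal monotone and $F\neq\emptyset$, so $q:=P_Fu$ is well defined. Replacing $A,B,u,x_n$ by $A(\cdot+q),\,B(\cdot+q),\,u-q,\,x_n-q$ preserves (1) and (2). In the proofs of Lemma 2 and Theorem 1 we may therefore assume that $q=0$, that is,

$$0\in F,\qquad \langle u,p\rangle\le0\quad\text{for all }p\in F.\tag{3}$$

For $r>0$ and $n\ge1$, put $K_r:=\{v\in H:\|v-q\|\le r\}$ and

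$$S_nv:=J^B_{\gamma_n}\big(\lambda_nu+(1-\lambda_n)v\big),\qquad T_nv:=J^A_{\beta_n}\big(\alpha_nu+(1-\alpha_n)S_nv\big).$$

**Lemma 2** (Invariant balls). *Suppose that $\alpha_n\to0$, $\lambda_n\to0$, $\inf\beta_n>0$ and $\inf\gamma_n>0$. Then, for each $r>0$, we have $T_n(K_r)\subset K_r$ for all sufficiently large $n$.*

**Proof.** Otherwise, for infinitely many $n$ there are points $v_n$, $y_n=S_nv_n$ and $z_n=T_nv_n$ with

$$\|v_n\|\le r<\|z_n\|.$$

All limits below are taken along these $n$. The resolvents are nonexpansive and fix $0$, so the three points have norm at most $\max\{r,\|u\|\}$. By definition,

$$\frac{\lambda_n(u-v_n)+v_n-y_n}{\gamma_n}\in By_n,\qquad \frac{\alpha_n(u-y_n)+y_n-z_n}{\beta_n}\in Az_n.\tag{4}$$

Since $0\in F$, monotonicity gives

$$\langle y_n-v_n,y_n\rangle\le\lambda_n\langle u-v_n,y_n\rangle,\qquad \langle z_n-y_n,z_n\rangle\le\alpha_n\langle u-y_n,z_n\rangle.$$

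Adding these inequalities and using $2\langle b-a,b\rangle=\|b\|^2-\|a\|^2+\|b-a\|^2$, we obtain

$$\big(\|z_n\|^2-\|v_n\|^2\big)+\|y_n-v_n\|^2+\|z_n-y_n\|^2\le2\lambda_n\langle u-v_n,y_n\rangle+2\alpha_n\langle u-y_n,z_n\rangle.\tag{5}$$

The three terms on the left are nonnegative, and the right side tends to $0$. Hence $y_n-v_n\to0$ and $z_n-y_n\to0$, and the norms of all three points tend to $r$.

Along a subsequence, $v_n,y_n,z_n$ therefore have a common weak limit $p$. Both quotients in (4) tend to $0$, so $p\in F$ by Lemma 1. Moreover, $\langle v_n,y_n\rangle\to r^2$ and $\langle y_n,z_n\rangle\to r^2$. Thus both inner products in (5) tend to $\langle u,p\rangle-r^2$, which is negative by (3). The right side of (5) is then eventually nonpositive, whereas the left side is positive. This is a contradiction. □

## 3. Main results

**Theorem 1.** *Let $A$ and $B$ be maximal monotone operators in $H$ with $F=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$. Let $x_0,u\in H$, and let $(x_n)$ be given by (1) and (2) with $\alpha_n,\lambda_n\in[0,1]$. Put $a_n:=\max\{\alpha_n,\lambda_n\}$, and suppose that*

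(i) *$a_n\to0$ and $\sum a_n=\infty$;*

(ii) *$\inf\beta_n>0$ and $\inf\gamma_n>0$;*

(iii) *$\|e_n\|+\|e'_n\|\le\delta_na_n+c_n$ for $n\ge1$, where $\delta_n,c_n\ge0$, $\delta_n\to0$ and $\sum c_n<\infty$.*

*Then $x_n\to P_Fu$.*

**Proof.** Assume (3) and fix $r>0$. Using Lemma 2 and (iii), choose $N\ge1$ such that $\sum_{k\ge N}c_k\le r$ and, for all $n\ge N$, both $T_n(K_r)\subset K_r$ and $\delta_n\le r$.

For $n\ge N$ and $v\in K_r$, nonexpansiveness of the resolvents yields

$$\begin{aligned}\|x_{2n+1}-T_nv\|&\le(1-\alpha_n)\|x_{2n}-S_nv\|+\|e_n\|\\&\le(1-\alpha_n)(1-\lambda_n)\|x_{2n-1}-v\|+\|e_n'\|+\|e_n\|\\&\le(1-a_n)\|x_{2n-1}-v\|+ra_n+c_n.\end{aligned}$$

Put $d_n:=\operatorname{dist}(x_{2n-1},K_r)$. Since $T_nv\in K_r$, taking the infimum over $v\in K_r$ gives

$$d_{n+1}-r\le(1-a_n)(d_n-r)+c_n,\qquad n\ge N.\tag{6}$$

By induction,

$$d_{n+1}-r\le d_N\prod_{k=N}^n(1-a_k)+\sum_{k=N}^nc_k\le d_N\exp\Big(-\sum_{k=N}^na_k\Big)+r.$$

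By (i), $\limsup d_n\le2r$, so $\limsup\|x_{2n-1}\|\le3r$. As $r>0$ was arbitrary, $x_{2n-1}\to0$. Finally, (2) gives $\|x_{2n}\|\le\lambda_n\|u\|+\|x_{2n-1}\|+\|e_n'\|\to0$. □

The two strong convergence theorems of [5] are special cases.

**Corollary 1** (cf. [5, Theorems 2 and 3]). *Let $A$ and $B$ be maximal monotone with $F\neq\emptyset$, and let $x_0,u\in H$. Let $(x_n)$ be given by (1) and (2), with either $\lambda_n=0$ for all $n$ or $\lambda_n=\alpha_n$ for all $n$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\beta_n>0$ and $\inf\gamma_n>0$. Suppose also that one of the following holds:*

(a) *$\sum\|e_n\|<\infty$ and $\sum\|e_n'\|<\infty$;*

(b) *$\sum\|e_n\|<\infty$ and $\|e_n'\|/\alpha_n\to0$;*

(c) *$\|e_n\|/\alpha_n\to0$ and $\|e_n'\|/\alpha_n\to0$;*

(d) *$\|e_n\|/\alpha_n\to0$ and $\sum\|e_n'\|<\infty$.*

*Then $x_n\to P_Fu$.*

**Proof.** Here $a_n=\alpha_n$. To obtain (iii), include each summable error norm in $c_n$ and each remaining one in $\delta_n\alpha_n$. □

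**Remark 1.** In [5] it is also assumed that $(\beta_n)$ and $(\gamma_n)$ have bounded variation, and that either $\alpha_{n+1}/\alpha_n\to1$ or $(\alpha_n)$ has bounded variation. For $\lambda_n=0$, cases (b) and (c) there further require $\sum\|e'_{n+1}-e'_n\|<\infty$. None of these conditions is used above.

**Remark 2.** The proof in [9] and the abstract proofs in [14,15] all have the following parts:

1. an a priori bound on the orbit;
2. a recursion for its squared distance to the limit;
3. a Maingé-type selection of indices, made directly or inside an auxiliary lemma;
4. a limiting argument along the selected indices;
5. an application of Xu's lemma or a variant of it.

They concern error-free orbits, so errors require a further comparison argument. The iterations in [14,15] also have only one anchoring step per cycle. A known shortcut, whose first source we are unable to identify, removes part 3. It absorbs the residual, divided by $\alpha_n$, into the coefficient of Xu's lemma and examines a subsequence realizing the upper limit of that coefficient. In its usual form it retains the other four parts, and the errors must still be dealt with.

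The present proof consists of one limiting argument and one linear recursion. The limiting argument involves neither the orbit nor the errors, and its test points are bounded because they are chosen from a ball. The recursion (6) then handles the starting point and all four error conditions at once, without an auxiliary orbit.

Several ingredients are borrowed. Monotonicity estimates like (5) occur in [5]. Looking at steps where the distance to the limit increases is the idea behind Maingé's lemma [10], and a level-crossing argument for real sequences is used in [16, Lemma 3.1]. The passage from (6) to the limit is the elementary computation behind Xu's lemma [7]. What we have not found elsewhere is the application of the crossing test to the maps $T_n$ on a whole ball, which is what allows the orbit to be controlled by (6) alone.

**Remark 3.** The proof extends to a cycle of $m$ maximal monotone operators with a common zero. Each step may have its own weight in $[0,1]$ and its own error. Let $a_n$ be the largest weight in the $n$th cycle. Assume (i), assume (ii) for every operator, and assume (iii) for the sum of the error norms in that cycle. In Lemma 2 one adds $m$ monotonicity inequalities instead of two. The squared norms telescope as in (5), and each of the $m$ inner products tends to $\langle u,p\rangle-r^2$. Recursion (6) is unchanged, so the iterates converge strongly to the common zero nearest to $u$.

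## 4. The case of subdifferentials

For a proper, convex, lower semicontinuous function $f:H\to(-\infty,+\infty]$, the subdifferential $\partial f$ is maximal monotone and its zeros are the minimizers of $f$ (see [1]). In this setting Theorem 1 also gives convergence of the function values.

**Corollary 2.** *Let $f,h:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with a common minimizer. Let $(x_n)$ be given by (1) and (2) with $A=\partial f$ and $B=\partial h$, and assume* (i)–(iii) *of Theorem 1. Then $(x_n)$ converges strongly to the common minimizer $q$ nearest to $u$, and*

$$f(x_{2n+1})\to\min f,\qquad h(x_{2n})\to\min h.$$

**Proof.** Theorem 1 gives $x_n\to q$. Hence the vectors

$$w_n:=\frac{\alpha_n(u-x_{2n})+x_{2n}-x_{2n+1}+e_n}{\beta_n}\in\partial f(x_{2n+1})$$

tend to $0$, and $0\le f(x_{2n+1})-f(q)\le\langle w_n,x_{2n+1}-q\rangle\to0$. The argument for $h$ is the same. □
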